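# Optimal Attitude Consensus Through a Laplacian Compensator: The Cost of Angular Momentum for Generic Inertias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin et al. make optimal attitude consensus model-free by generating the torques through a compensator coupled by the graph Laplacian. This paper asks what consensus then costs. We assume a strongly connected graph, positive definite weights, relative attitude errors, and inertia matrices with no common principal axis. Firstly, on compact sets of states with balanced, nonsingular initial torques, the optimal cost is comparable to the squared disagreement plus the *first* power of a weighted total angular momentum. The value function is therefore not differentiable at rest. Secondly, near rest, an explicit event-triggered controller with continuous monitoring and no knowledge of the inertias is optimal up to a constant factor. Finally, for two symmetrically coupled bodies with scalar weights, spinning slowly about a major or minor axis of their mean inertia, we find the exact limiting cost per unit of momentum. It does not depend on the inertias.

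**Index Terms:** Optimal attitude consensus, rigid body networks, value function, event-triggered control.

## I. Introduction

Attitude consensus requires a group of rigid bodies to agree on their orientations and angular velocities. Protocols are available for leaderless networks [2], for leader-follower networks [3] and for unknown inertias [4]. These works establish convergence and do not determine its least possible cost.

Optimal consensus is usually formulated through coupled Hamilton-Jacobi-Bellman (HJB) equations [5]. When the model is unknown, a compensator can be placed before the plant so that the input matrix becomes known [6], [7]. Jin et al. [1] apply a Laplacian-coupled compensator to rigid bodies and approximate the value functions by a critic, which is quadratic in their simulation. Their analysis presupposes differentiable value functions, and their guarantee for the implemented controller is ultimate boundedness. An explicit cost ratio for event-triggered consensus was recently obtained in [8]. It concerns known linear agents, and its baseline is a prescribed controller rather than the optimum.

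For rigid bodies, the compensator has a mechanical side effect: a weighted sum of the body-frame torques vanishes. A perfectly aligned network therefore cannot change its weighted angular momentum. On the other hand, unequal bodies generally cannot spin together without torque. The network must misalign itself in order to stop, although the cost does not penalize a common spin directly.

It is known that quadratic costs can produce values of lower order when the linearization is not stabilizable [9], [10]. Those results concern a known model and a cost that is positive definite at the target. Here the cost does not see the uncontrollable mode, and the gyroscopic terms that act on that mode are unknown.

In this paper, we determine the resulting cost for bodies with no common principal axis. Attitude errors are measured by relative Modified Rodrigues Parameters (MRPs). Let $M$ be the weighted angular momentum, and let $\chi$ measure the disagreement and the torques. The contributions are the following.

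1) The optimal cost is comparable to $\|M\|+\chi^2$ on compact subsets of the state space of Section III. Consequently, the coupled HJB equations have no nonnegative $C^1$ solution that vanishes at rest and yields admissible controls. At aligned states, a lower bound holds with a constant independent of the inertias.

2) Near rest, a model-free event-triggered controller attains the optimum over all controls up to a constant factor, with inter-event times bounded away from zero. It monitors its neighbors continuously and, on a directed graph, uses the links in reverse.

3) For two symmetrically coupled bodies with scalar weights, we find the best constant in the lower bound at aligned, torque-free states.

Section II fixes the notation, and Section III formulates the problem. Section IV contains the main results. Section V treats two bodies, and Section VI concludes.

## II. Preliminaries

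### A. Notations

For $k\in\mathbb R^3$, $k^\times$ is the matrix of $y\mapsto k\times y$. We write $f\lesssim g$ or $f=O(g)$ if $\|f\|\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the graph, the inertias and the parameters of the cost.

A rotation by $\Phi\in[0,\pi]$ about the unit vector $\Psi$ has MRP vector $\sigma=\Psi\tan(\Phi/4)$. If $\dot R=R\omega^\times$ and $\Phi<\pi$, then $\dot\sigma=G(\sigma)\omega$, where
$$G(\sigma)=\tfrac12\Big(\sigma^\times+\sigma\sigma^\top+\tfrac{1-\|\sigma\|^2}{2}I_3\Big).$$

### B. Graph Theory

The graph has $N\ge2$ nodes and weights $a_{ij}\ge0$, and it is strongly connected. Its Laplacian acts on stacks $y=(y_i)\in(\mathbb R^3)^N$ by $(\mathcal Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Let $p$ be its positive left null vector, with $\sum_ip_i=1$. For stacks, set
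$$\langle y,y'\rangle=\sum_ip_iy_i^\top y_i',\quad \|y\|^2=\langle y,y\rangle,\quad \bar y=\sum_ip_iy_i,\quad \Pi y=y-\bar y.$$
Vectors of $\mathbb R^3$ are identified with constant stacks. A stack in $\mathcal B=\{y:\bar y=0\}$ is called *balanced*.

The adjoint $\mathcal L^*$ is the Laplacian with weights $a^*_{ij}=p_ja_{ji}/p_i$. Both $\mathcal L$ and $\mathcal L^*$ have the constant stacks as kernel and $\mathcal B$ as range. The inverse of $\mathcal L$ on $\mathcal B$ is denoted by $\mathcal L^{-1}$.

## III. Compensated Optimal Attitude Consensus

### A. Problem Formulation

Body $i$ has attitude $R_i\in SO(3)$ and inertia matrix $J_i>0$, and it obeys
$$\dot R_i=R_i\omega_i^\times,\qquad \dot\omega_i=X_i(\omega_i)+J_i^{-1}\tau_i,\qquad X_i(\omega)=J_i^{-1}(J_i\omega\times\omega).\tag{1}$$
The compensator of [1] is
$$\dot\tau=-2\tau+\mathcal Lw,\qquad w_i=g(\tau_i)u_i,\qquad g(\tau_i)=\mathrm{diag}\{\cos^2\tau_i^1,\cos^2\tau_i^2,\cos^2\tau_i^3\}.\tag{2}$$
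Since $\dot{\bar\tau}=-2\bar\tau$, balanced torques stay balanced. Initial states $x=(R,\omega,\tau)$ are taken in the set $\mathcal X$ where $\tau$ is balanced and has all entries in $(-\pi/2,\pi/2)$. This includes a compensator started at zero. Later torques need not obey this bound.

Let $\sigma_{ij}=-\sigma_{ji}$ be the MRP vector of $R_j^\top R_i$. With gains $\alpha_i>0$, the consensus error is
$$\delta_i=(\mathcal L\omega)_i+\alpha_i\beta_i,\qquad \beta_i=\sum_ja_{ij}\sigma_{ij}.\tag{3}$$
This is the error of [1] computed in the MRP chart centered at body $i$. A fixed chart is unsuitable for bodies that keep turning; Remark 1 returns to it. With $e_i=[\delta_i^\top,\tau_i^\top]^\top$ and $Q_i,S_i>0$, the total cost is
$$F=\sum_i\int_0^\infty\big(e_i^\top Q_ie_i+u_i^\top S_iu_i\big)\,dt.\tag{4}$$
Define
$$M=\sum_ip_iR_iJ_i\omega_i,\quad r=\max_{i,j}\|\sigma_{ij}\|,\quad \chi=r+\|\mathcal L\omega\|+\|\tau\|,\quad \Xi=\|M\|+\chi^2.$$
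The continuous function $\Xi$ vanishes exactly at the *rest states*, where all attitudes agree and $\omega=\tau=0$.

*Definition 1:* A measurable control is *admissible* if $F<\infty$, $r(t)\to0$ and $\mathcal L\omega(t)\to0$. The optimal cost $V^*(x)$ is the infimum of $F$ over all admissible controls, including centralized ones that know the inertias.

*Assumption 1:* The matrices $J_1,\dots,J_N$ have no common eigenvector.

This holds on an open dense set of inertias. It also holds in the simulation of [1]: there $J_2-J_1=\mathrm{diag}\{0.2,-0.1,0.1\}$, and no coordinate axis is an eigenvector of $J_1$.

### B. Angular Momentum and the Mean Body

Put $b_i=4\sum_ja^*_{ij}\sigma_{ij}$.

*Lemma 1:* Along every trajectory,
$$\|\dot M\|\le4r\|\tau\|.\tag{5}$$
There is $r_0>0$ such that, for $r\le r_0$, we have $\|\beta\|\asymp\|\Pi b\|\asymp r$, $\bar b=O(r^2)$, and
$$\begin{aligned}\dot\beta_i+\omega_i\times\beta_i&=\tfrac14(\mathcal L\omega)_i+O(r\|\mathcal L\omega\|),\\ \dot b_i+\omega_i\times b_i&=(\mathcal L^*\omega)_i+O(r\|\mathcal L\omega\|).\end{aligned}\tag{6}$$
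These constants depend only on the graph.

*Proof:* Balance gives $\dot M=\sum_ip_i(R_i-R_1)\tau_i$. If $\Phi$ is the angle of $R_1^\top R_i$, the operator norm of $R_i-R_1$ is $2\sin(\Phi/2)\le4\|\sigma_{i1}\|$. This proves (5).

With $y_i=\sigma_{i1}$, we have $\sigma_{ij}=y_i-y_j+O(r^2)$. Hence $\beta=\mathcal Ly+O(r^2)$ and $b=4\mathcal L^*y+O(r^2)$, which gives the size estimates. Differentiating $R_j^\top R_i$ gives $\dot\sigma_{ij}=G(\sigma_{ij})(\omega_i-\omega_j)+\sigma_{ij}\times\omega_j$. Since $G-G^\top=\sigma^\times$, this is
$$\dot\sigma_{ij}+\omega_i\times\sigma_{ij}=G(\sigma_{ij})^\top(\omega_i-\omega_j).\tag{7}$$
Now (6) follows from $G(0)=I_3/4$. ∎

Define the mean body by
$$\bar J=\sum_ip_iJ_i,\qquad \Omega=\bar J^{-1}\sum_ip_iJ_i\omega_i,\qquad X(\Omega)=\bar J^{-1}(\bar J\Omega\times\Omega).$$
The stack $\eta=\omega-\Omega$ satisfies $\sum_ip_iJ_i\eta_i=0$, so $\|\eta\|\asymp\|\mathcal L\omega\|\asymp\|\mathcal L^*\omega\|$. Since $R_1^\top M=\bar J\Omega+O(r\|\omega\|)$, for small $r$ we have
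$$\|\omega\|\lesssim\|M\|+\|\mathcal L\omega\|,\qquad \Xi\asymp\|\Omega\|+\chi^2.\tag{8}$$
The torques that keep an aligned network aligned are
$$\tau_i^0(\Omega)=J_iX(\Omega)+\Omega\times J_i\Omega=J_i\big(X(\Omega)-X_i(\Omega)\big).$$
They are balanced and quadratic in $\Omega$. Put $v^0=\mathcal L^{-1}\tau^0$.

*Lemma 2:* Under Assumption 1:

1) A function that solves all the equations $\dot\omega=X_i(\omega)$ on a time interval is zero.

2) There is a $C^1$ function $\psi$ on $\mathbb R^3$, positively homogeneous of degree three, such that
$$\nabla\psi(\Omega)^\top X(\Omega)\ge c\|\Omega\|^4-\|v^0(\Omega)\|^2.\tag{9}$$

*Proof:* 1) By analyticity, a common solution extends to all times. Suppose it is nonzero. The phase portrait of Euler's equation for $J_1$ [11, §29] leaves two situations.

*Situation 1:* The solution has a nonzero limit. This limit is an equilibrium of every $X_i$, hence a common eigenvector.

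*Situation 2:* The orbit is a closed curve around a principal axis of $J_1$, which we take as the third coordinate axis. It is invariant under the half-turn about that axis, has $\omega^3\ne0$, and projects onto an ellipse centered at the origin. Each energy $\omega^\top J_i\omega$ is constant on it. Comparing points related by the half-turn gives $(J_i)_{13}\omega^1+(J_i)_{23}\omega^2=0$ on the ellipse. So the axis is a common eigenvector.

Both situations contradict Assumption 1.

2) Let $\varphi_t$ be the flow of $X$, which conserves $n=\|\bar J\Omega\|$. Set $\psi(0)=0$ and
$$\psi(\Omega)=\int_0^{1/n}(1-nt)\,\|v^0(\varphi_t\Omega)\|^2dt.$$
This function is smooth off the origin and homogeneous of degree three, hence $C^1$. Integration by parts gives
$$\nabla\psi^\top X=-\|v^0(\Omega)\|^2+n\int_0^{1/n}\|v^0(\varphi_t\Omega)\|^2dt.$$
The last term is continuous and homogeneous of degree four. By 1), it is positive for $\Omega\neq0$. ∎

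### C. Controllability

We use the following theorem, as stated in [12, Prop. 4.4]. A control-affine system on a connected manifold, with recurrent drift and vector fields that are bracket generating everywhere, is globally controllable with inputs in any neighborhood of zero. In [12] it is applied to the momenta of generic bodies sharing one torque. For balanced torques the exceptions can be listed exactly.

*Lemma 3:* Regard $\tau$ as the input of (1), with values in a neighborhood of zero in $\mathcal B$. Then (1) is globally controllable if and only if neither of the following holds:

(a) all $J_i$ commute with the rotations about one axis;

(b) $N=2$ and $(p_1J_1)^{-1}+(p_2J_2)^{-1}$ is a multiple of $I_3$.

In particular, (1) is globally controllable under Assumption 1.

*Proof:* With $m_i=p_iJ_i\omega_i$ and $B_i=(p_iJ_i)^{-1}$, we have $\dot m_i=m_i\times B_im_i+p_i\tau_i$. In case (a), the component of $\sum_im_i$ along the axis is conserved. In case (b), the set $\{m_1+m_2=0\}$ is invariant. In both cases the $J_i$ have a common eigenvector.

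For the converse, the drift preserves volume and the compact sets $\{\sum_i\|m_i\|^2\le C\}$, so it is recurrent. Let $\mathcal W$ be the space of constant vector fields in the momentum variables that belong to the Lie algebra of the system. It contains all stacks with zero sum. Hence $\mathcal W=\{m:\sum_im_i\in U\}$ for a subspace $U\subseteq\mathbb R^3$. Bracketing the drift twice with $m\in\mathcal W$ shows that $(m_i\times B_im_i)_i\in\mathcal W$.

Suppose that $0\ne k\perp U$. The matrices $C_i=B_ik^\times-k^\times B_i$ are symmetric and traceless, and $\sum_im_i^\top C_im_i=0$ on $\mathcal W$. Stacks with two opposite entries give $C_i+C_j=0$ for $i\ne j$.

If $N\ge3$, all $C_i$ vanish, which is (a). If $N=2$, then $(m_1+m_2)^\top C_1(m_1-m_2)=0$ on $\mathcal W$, so $C_1U=0$. For $\dim U=2$, tracelessness forces $C_1=0$, which is (a). For $\dim U\le1$, the matrix $B_1+B_2$ has two independent symmetry axes, which is (b).

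In all other cases $U=\mathbb R^3$, so $\mathcal W$ contains every momentum direction. One further bracket with the drift gives every attitude direction. ∎

## IV. Main Results

### A. Lower Bound for All Controls

*Theorem 1:* Under Assumption 1:

1) Every admissible trajectory satisfies $\Xi(x(t))\to0$.

2) If $r(x)=0$, then $V^*(x)\ge c_0\min\{1,\|M\|\}$, where $c_0>0$ does not depend on the inertias.

3) $V^*(x)\ge c\min\{1,\Xi(x)\}$ for all $x\in\mathcal X$.

*Proof:* Write $\alpha=\mathrm{diag}\{\alpha_i\}$, so that $\mathcal L\omega=\delta-\alpha\beta$. After decreasing $r_0$, Lemma 1 gives, for $r\le r_0$,
$$\frac{d}{dt}\|\beta\|^2=\tfrac12\langle\beta,\delta-\alpha\beta\rangle+O\big(r^2(\|\delta\|+r)\big)\le-cr^2+C\|\delta\|^2.\tag{10}$$
Neither $r_0$ nor these constants depend on the inertias.

1) Eventually $r\le r_0$, so $r\in L^2$ by (10). Then $M$ is bounded by (5), and $\omega$ is bounded by (8). Also $\tau\to0$, because $\tau,\dot\tau\in L^2$.

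Suppose that $\omega(t_n)$ converges with $t_n\to\infty$. The functions $\omega_i(t_n+\cdot)$ converge locally uniformly to torque-free motions, which coincide because $\mathcal L\omega\to0$. By Lemma 2 they vanish. Hence $\omega\to0$ and $\Xi\to0$.

2) Let $r(0)$ be so small that $\|\beta(0)\|^2$ is at most half the minimum of $\|\beta\|^2$ on $\{r=r_0\}$. If $r$ reaches $r_0$, then (10) gives $F\ge c$. Otherwise (10) gives $\int_0^\infty r^2dt\lesssim F+r(0)^2$, while 1) and (5) give $\|M(0)\|\le4\int_0^\infty r\|\tau\|\,dt$. In both cases,
$$\min\{1,\|M(0)\|\}\lesssim F+r(0)^2,\tag{11}$$
with a constant independent of the inertias.

3) First let $\Xi_0=\Xi(x)\le\epsilon_1$, with $\epsilon_1$ small. We may assume $F\le\Xi_0$. The $L^2$ norms of $\tau$ and $\dot\tau$ are $O(\sqrt F)$, so $\sup\|\tau\|\lesssim\sqrt F$. By (8) and $\frac d{dt}\|J_i\omega_i\|\le\|\tau_i\|$, both $\omega$ and $r$ are $O(\sqrt{\Xi_0})$ on $[0,1]$. On this interval, $\dot\omega=O(\sqrt F+\Xi_0)$ and $\dot\beta=\frac14\mathcal L\omega+O(\Xi_0)$. Hence
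$$\delta(t)=\big[\mathcal L\omega(0)+\alpha\beta(0)\big]+\tfrac t4\,\alpha\mathcal L\omega(0)+O(\sqrt F+\Xi_0).$$
The $L^2$ norm of $\delta$ is $O(\sqrt F)$, so both coefficients of this affine function are $O(\sqrt F+\Xi_0)$. Thus $\chi(0)^2\lesssim F+\Xi_0^2$. With (11), we obtain $\Xi_0\lesssim F+\Xi_0^2$, and therefore $\Xi_0\lesssim F$.

If $\Xi_0>\epsilon_1$, the trajectory crosses $\{\Xi=\epsilon_1\}$ by 1). The cost after that instant is at least $c\epsilon_1$. ∎

*Remark 1:* The momentum bound is not caused by recentering the chart. Use the error of [1], in which $\beta=\mathcal L\sigma$, and consider admissible trajectories with $\|\sigma_i\|\le s_0<1$. Then $r\asymp\|\beta\|$,
$$\dot\beta_i=G(\sigma_i)(\mathcal L\omega)_i+O(\|\beta\|\|\omega\|),\qquad G+G^\top\ge\tfrac12(1-s_0^2)I_3.$$
By (8), the inequality in (10) holds while $\|\beta\|$ and $\|M\|$ are small. By (5) and (10), leaving that region costs a fixed amount. Inside it, the proofs of 1) and 2) apply. Thus $F\ge c\|M(0)\|$ for aligned initial states with small $M$, where $c$ now also depends on $s_0$ and the inertias.

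### B. Model-Free Event-Triggered Controller

Each body runs the filter
$$\dot d_i=d_i\times\omega_i+(\|\omega_i\|+\|d_i\|)(b_i-2d_i),\qquad d_i(0)=0,\tag{12}$$
and forms $\phi_i=-2\big[(\mathcal L^*\omega)_i+b_i-d_i\big]$. Given $\lambda>0$ and $t_i^0=0$, it applies
$$\begin{aligned}u_i(t)&=\phi_i(t_i^h),\qquad t\in[t_i^h,t_i^{h+1}),\\ t_i^{h+1}&=\inf\big\{t>t_i^h:\|\phi_i(t_i^h)-\phi_i(t)\|\ge\lambda(1+t)^{-2/3}\big\}.\end{aligned}\tag{13}$$
No inertia appears in these equations. Body $i$ needs the weights $a^*_{ij}$ and continuous data from the bodies whose compensators receive $u_i$. On an undirected graph, these are its ordinary weights and neighbors.

The filter lets the attitude spring relax at a rate comparable to the spin, so it remains effective however slow the spin becomes. This is analogous to the intrinsic time of endochronic materials [13]. Time-dependent thresholds go back to [14], and the proof uses the strictification technique of [15].

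*Theorem 2:* Under Assumption 1, there are $\epsilon_0,C>0$ such that the following holds whenever $\Xi(x)\le\epsilon_0$ and $0<\lambda^2\le\epsilon_0$.

1) The control (12)–(13) is admissible, with $\|\omega\|+r\le C(1+t)^{-1/3}$ and
$$F\le C\big(\Xi(x)+\lambda^2\big).$$

2) $t_i^{h+1}-t_i^h\ge\lambda/C$ for all $i$ and $h$.

*Proof:* Define the fast variables $z=(z_1,z_2,z_3)\in\mathcal B^3$ by
$$z_1=\Pi(b-d)+v^0,\qquad z_2=\mathcal L^*\omega,\qquad z_3=\mathcal L^{-1}\tau-v^0.$$
Put $Z=\|z\|$, $E=u-\phi$, and
$$s=d+\bar d+v^0,\qquad \zeta=\|\Omega\|^2+\|d\|,\qquad \Lambda=\big(\Omega^\top\bar J\Omega+\|v^0\|^2+\|d\|^2+\|\bar d\|^2\big)^{1/2}.$$
We work in the region where $r\le r_0$ and $\varepsilon=\Lambda+Z$ is below a small constant. There, by Lemma 1,
$$\Lambda\asymp\|\Omega\|+\|d\|,\quad \Lambda^2\lesssim\zeta\lesssim\Lambda,\quad \|s\|\lesssim\zeta,\quad\|\eta\|\lesssim Z,\quad r+\|\tau\|+\|\phi\|\lesssim Z+\zeta.\tag{14}$$
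Remainders will be measured by $\mathcal R=Z^2+Z\zeta+\zeta^3$.

For a stack $y$, let $(Dy)_i=\dot y_i+\Omega\times y_i$. The operator $D$ commutes with $\mathcal L$ and $\Pi$, and $\frac d{dt}\langle y,y'\rangle=\langle Dy,y'\rangle+\langle y,Dy'\rangle$. We have
$$\dot\Omega=X(\Omega)+O(\varepsilon Z),\qquad Db=z_2+O(Z^2+Z\zeta),\qquad Dd=-\rho s+O(\varepsilon Z+\Lambda\zeta^2),\tag{15}$$
where $(\rho s)_i=(\|\Omega\|+\|d_i\|)s_i$. The first relation follows from $\bar J\dot\Omega=\sum_ip_iJ_i\omega_i\times\omega_i$, and the second from (6). The third follows from (12), the identity $b-2d=-s+z_1+\bar b$, and $\bar b=O(r^2)$.

*Step 1 (Fast variables).* Let $K=\mathcal L^*\mathrm{diag}\{J_i^{-1}\}\mathcal L$, which is self-adjoint and positive definite on $\mathcal B$. We use (15), the identity $X_i(\Omega)+J_i^{-1}\tau^0_i=X(\Omega)$, and $g(\tau_i)=I_3+O(\|\tau_i\|^2)$. Up to errors $O(\varepsilon Z+\Lambda\zeta)$, they give
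$$\dot z_1=z_2,\qquad \dot z_2=Kz_3,\qquad \dot z_3=-2(z_1+z_2+z_3)+O(\|E\|).$$
An eigenvalue $k>0$ of $K$ contributes the polynomial $\mu^3+2\mu^2+2k\mu+2k$. This is Hurwitz because $4k>2k$. Hence there is a positive definite quadratic form $W_0(z)$ such that, for small $\varepsilon$,
$$\dot W_0\le-Z^2+C\|E\|^2+C\Lambda^2\zeta^2.\tag{16}$$

*Step 2 (Slow energy).* Since $\sum_ip_iJ_i\eta_i=0$,
$$\Omega^\top\bar J\dot\Omega=\sum_ip_i\eta_i^\top(\Omega\times J_i\omega_i)=\langle\eta,\tau^0\rangle+O(\Lambda Z^2)=\langle z_2,v^0\rangle+O(\Lambda Z^2).$$
Therefore
$$\Lambda\dot\Lambda=\langle z_2+Dv^0,v^0\rangle+\langle d+\bar d,Dd\rangle+O(\Lambda Z^2).$$
By (15), $z_2+Dv^0=Dz_1+\Pi Dd+O(\mathcal R)$. As $v^0$ is balanced,
$$\Lambda\dot\Lambda=\langle Dz_1,v^0\rangle+\langle s,Dd\rangle+O(\Lambda\mathcal R)=\langle Dz_1,v^0\rangle-\langle s,\rho s\rangle+O(\Lambda\mathcal R).\tag{17}$$
We claim that $\langle s,\rho s\rangle\ge c\Lambda\|s\|^2$.

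*Situation 1:* $\|\Omega\|\ge\|d\|$. Then $\|\Omega\|\asymp\Lambda$, and the claim is immediate.

*Situation 2:* $\|\Omega\|<\|d\|$. Then $v^0=O(\|d\|^2)$, so $\langle s,d\rangle\ge\|d\|^2/2$. By the Cauchy-Schwarz inequality,
$$\langle s,d\rangle^2\le\Big(\sum_ip_i\|d_i\|\|s_i\|^2\Big)\Big(\sum_ip_i\|d_i\|\Big)\le\langle s,\rho s\rangle\|d\|.$$
Thus $\langle s,\rho s\rangle\ge\|d\|^3/4\ge c\Lambda\|s\|^2$.

Set $W_1=\Lambda-\langle z_1,v^0/\Lambda\rangle$, with $W_1=0$ when $\Lambda=0$. This is a Lipschitz function of $(\Omega,d,z)$. Where $\Lambda>0$,
$$\|D(v^0/\Lambda)\|\lesssim\|\Omega\|^2+\|\dot\Omega\|+\|\dot d\|\lesssim Z+\zeta.$$
Hence (17) gives
$$\dot W_1\le-c\|s\|^2+C\mathcal R.\tag{18}$$
At almost every time with $\Lambda=0$, we have $\dot W_1=0$ and $s=0$. So (18) holds almost everywhere.

*Step 3 (Cross term).* Let $q=\mathcal L^{-1}\Pi(J_i\Omega)_i$. Then $q=O(\Lambda)$ and $Dq=v^0+O(\varepsilon Z)$. By (14) and (15),
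$$\frac d{dt}\langle d,q\rangle=\langle d,v^0\rangle+O(\zeta\|s\|+\mathcal R).$$
Expanding $\|s\|^2$ gives $2\langle d,v^0\rangle\le\|s\|^2-\|d\|^2-\|v^0\|^2$. Put $W_2=2\langle d,q\rangle-\psi(\Omega)$. By (9), the terms $\|v^0\|^2$ cancel, and
$$\dot W_2\le-\|d\|^2-c\|\Omega\|^4+C(\zeta\|s\|+\mathcal R)\le-c\zeta^2+C\|s\|^2+C\mathcal R.\tag{19}$$

*Step 4 (Cost and decay).* Fix $\nu_2>0$ so small that the term $\|s\|^2$ in $\nu_2\dot W_2$ is absorbed by (18). For small $\varepsilon$, Young's inequality then gives $\dot W_1+\nu_2\dot W_2\le-c\zeta^2+CZ^2$. Next fix $\nu_0$ large and decrease the bound on $\varepsilon$ once more. Since $W_1=\Lambda(1+O(Z))$ and $W_2=O(\Lambda^2)$, the function $W=\nu_0W_0+W_1+\nu_2W_2$ satisfies
$$W\asymp\Lambda+Z^2,\qquad \dot W\le-c(Z^2+\zeta^2)+C\lambda^2(1+t)^{-4/3}.\tag{20}$$

By (8) and $d(0)=0$, we have $W(0)\lesssim\Xi(x)$. Hence $W(t)\lesssim\Xi(x)+\lambda^2$. Since $r\lesssim\varepsilon$, the trajectory never leaves the working region if $\epsilon_0$ is small. There $\dot\phi$ is bounded, so events do not accumulate and the solution is global.

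By (14), the running cost is $O(Z^2+\zeta^2+\|E\|^2)$. Integrating (20) gives the bound on $F$.

Moreover, $W^4\lesssim Z^2+\zeta^2$, so $\dot W\le-cW^4+C(1+t)^{-4/3}$. A large multiple of $(1+t)^{-1/3}$ is a supersolution, and thus $\Lambda\lesssim(1+t)^{-1/3}$. Now (16) reads $\dot W_0\le-cW_0+C(1+t)^{-4/3}$, which gives $Z\lesssim(1+t)^{-2/3}$. With (14), this proves 1).

*Step 5 (Inter-event times).* By (15) and Step 1,
$$\|\dot\phi\|=2\|\dot z_2+\dot b-\dot d\|\lesssim Z+\Lambda\zeta\lesssim(1+t)^{-2/3}.$$
Consecutive events therefore satisfy
$$\lambda(1+t_i^{h+1})^{-2/3}\le C(t_i^{h+1}-t_i^h)(1+t_i^h)^{-2/3}.$$
So $t_i^{h+1}-t_i^h\ge\min\{1,\lambda/(2C)\}$, which proves 2). ∎

*Remark 2:* For $x$ close to a rest state but not at rest, take $0<\lambda\le\|\omega(0)\|+\chi(0)$. This choice requires no inertia, and $\lambda^2\lesssim\Xi(x)$ by (8). Theorems 1 and 2 then give $F\le CV^*(x)$. In contrast with [8], the comparison is with the true optimum. The factor $C$ and the size of the neighborhood may depend on the inertias, but the controller does not.

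### C. The Optimal Value Function

*Theorem 3:* Under Assumption 1:

1) For every compact $\mathcal K\subset\mathcal X$, there are $c_{\mathcal K},C_{\mathcal K}>0$ such that
$$c_{\mathcal K}\big(\|M\|+\chi^2\big)\le V^*\le C_{\mathcal K}\big(\|M\|+\chi^2\big)\quad\text{on }\mathcal K.$$

2) $V^*$ is not differentiable at any rest state $x_0$.

3) There are no nonnegative $C^1$ functions $V_1,\dots,V_N$ of the state, vanishing at $x_0$, such that from every state near $x_0$ some admissible control satisfies
$$\dot V_i=-e_i^\top Q_ie_i-u_i^\top S_iu_i,\qquad i=1,\dots,N.\tag{21}$$

If Assumption 1 fails, the lower bound in 1) fails in every neighborhood of a rest state.

*Proof:* 1) The lower bound follows from Theorem 1. For $0<\Xi\le\epsilon_0$, the upper bound is Theorem 2 with $\lambda^2=\Xi$. For $\Xi=0$, take $u=0$. It remains to show that $V^*$ is locally bounded on $\mathcal X$.

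Fix $x\in\mathcal X$. By Lemma 3, a balanced torque with entries in $(-1,1)$ steers $(R,\omega)$ to rest at a common attitude. Approximate it in $L^1$ by a smooth balanced torque with entries in $(-\pi/2,\pi/2)$, which starts at the given $\tau(0)$ and ends at zero. This torque is produced by
$$u_i=g(\tau_i)^{-1}\big(\mathcal L^{-1}(\dot\tau+2\tau)\big)_i.$$
For a close enough approximation, this control takes a neighborhood of $x$ into $\{\Xi<\epsilon_0\}$ at bounded cost. Theorem 2 bounds the remaining cost.

2) Give all bodies of $x_0$ the angular velocity $\epsilon k$, where $k$ is a unit vector. Along this line, $V^*\ge c|\epsilon|$ for small $\epsilon$ of either sign, while $V^*(x_0)=0$.

3) Integrating (21) gives $\sum_iV_i\ge V^*$ near $x_0$. But $\sum_iV_i$ has a minimum at $x_0$, so it is $o(|\epsilon|)$ along the same line. This is a contradiction.

Finally, a common spin about a common eigenvector costs nothing with $u=0$, although $M\ne0$. ∎

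*Remark 3:* Identity (21) is the coupled HJB system of [1] evaluated along its closed loop, here with the error (3). Part 3) allows the $V_i$ to depend on the full state, not only on $e_i$. Also, $e=0$ at spinning consensus states, where $V^*>0$. So no critic that depends on $e$ alone can represent the cost. The simulation of [1] starts with $\omega=0$, where the momentum term vanishes.

## V. Example: Two Bodies

Let $N=2$, $a_{12}=a_{21}=a$, $\alpha_i=\alpha$, $Q_i=QI_6$ and $S_i=SI_3$, with positive scalars $a,\alpha,Q,S$. Put
$$\kappa=2\alpha\sqrt{Q(Qa^2+S)}.$$
Under Assumption 1, $\bar J$ is not a multiple of $I_3$, since otherwise $J_1$ and $J_2$ would commute. So its largest or its smallest eigenvalue is simple.

*Theorem 4:* In this setting, let Assumption 1 hold.

1) $V^*\ge\kappa\|M\|$ at every state with $R_1=R_2$ and $\tau=0$.

2) Let $k$ be a unit eigenvector of $\bar J$ for a simple largest or smallest eigenvalue $j_0$. For the states with $R_1=R_2$, $\tau=0$ and $\omega_1=\omega_2=\epsilon k$,
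$$\lim_{\epsilon\downarrow0}V^*/\|M\|=\kappa.$$

*Proof:* Write $\sigma=\sigma_{12}$, $A=a\alpha\sqrt{2Q}$ and $B=\sqrt{2(Q+S/a^2)}$, so that $\kappa=AB$.

1) Here $\tau_2=-\tau_1$ and $\dot\tau_1+2\tau_1=a(w_1-w_2)$. The running cost is thus at least
$$2Qa^2\|\omega_1-\omega_2+\alpha\sigma\|^2+2Q\|\tau_1\|^2+\frac{S}{2a^2}\|\dot\tau_1+2\tau_1\|^2.$$
By (7), $\sigma^\top(\omega_1-\omega_2)=2\frac d{dt}\ln(1+\|\sigma\|^2)$ when $\|\sigma\|<1$. Both sides vanish at almost every time with $\|\sigma\|=1$. Since $\sigma(0)=\tau_1(0)=0$, both cross terms have nonnegative integrals over every interval $[0,t]$. The proof of (5) gives $\|\dot M\|\le2\|\sigma\|\|\tau_1\|$, and $M\to0$ by Theorem 1. Therefore
$$F\ge\int_0^\infty\big(A^2\|\sigma\|^2+B^2\|\tau_1\|^2\big)dt\ge AB\int_0^\infty\|\dot M\|\,dt\ge\kappa\|M(0)\|.$$

2) Put $\vartheta=\tau^0_1(k)=k\times J_1k$. It is nonzero, since otherwise $k$ would be a common eigenvector. Let $\gamma=4B/A$, and let $\varrho(\theta)$ solve
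$$2j_0\varrho'=-\gamma\|\vartheta\|^2\varrho^4,\qquad\varrho(0)=1.$$
Then $\varrho$ decreases to zero. Fix $\Theta>0$. The $O$-terms below may depend on $\Theta$.

We prescribe the relative attitude $T=R_2^\top R_1=\exp(\xi^\times)$ by
$$\xi(t)=\epsilon^2\gamma\,\varrho(\epsilon^3t)^2\,k\times\vartheta,\qquad 1\le t\le\Theta\epsilon^{-3}.$$
On $[0,1]$, let $\xi$ be the quintic polynomial that makes the junction $C^2$ and satisfies $\xi(0)=\dot\xi(0)=0$ and $\ddot\xi(0)=X_1(\epsilon k)-X_2(\epsilon k)$. Its coefficients are $O(\epsilon^2)$.

Since $\omega_1^\times=(T^\top\omega_2)^\times+T^\top\dot T$, the condition $\tau_1+\tau_2=0$ is a differential equation for $\omega_2$. Its leading matrix $J_1T^\top+J_2$ is invertible for small $\epsilon$. The solution determines a torque with $\tau(0)=0$, produced by
$$u_1=-u_2=g(\tau_1)^{-1}(\dot\tau_1+2\tau_1)/(2a).$$
On $[0,1]$, we have $\omega_i=\epsilon k+O(\epsilon^2)$, and the cost is $O(\epsilon^4)$.

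For $t\ge1$, put $m=R_2^\top M/\epsilon$ and $\mathbb J=(TJ_1T^\top+J_2)/2$. We argue on the interval where $\|m-j_0\varrho k\|\le j_0\varrho(\Theta)/2$. There,
$$\mathbb J\omega_2=\epsilon m+O(\epsilon^5),\quad \omega_1-\omega_2=O(\epsilon^3),\quad \tau_1=\tau_1^0(\omega_2)+O(\epsilon^4),\quad\dot\tau_1=O(\epsilon^3).$$
In the time $\theta=\epsilon^3t$, the exact equation $\epsilon\dot m=\epsilon m\times\omega_2+\frac12(T-I_3)\tau_1$ becomes
$$m'=\epsilon^{-2}m\times\mathbb J^{-1}m+\tfrac12\gamma\varrho^2(k\times\vartheta)\times\tau_1^0(\bar J^{-1}m)+O(\epsilon^2).\tag{22}$$

Both $\mathbb J-\bar J$ and $\mathbb J'$ are $O(\epsilon^2)$. Let $(\tilde j,\tilde k)$ be the eigenpair of $\mathbb J$ near $(j_0,k)$, and let $m_\perp$ be the component of $m$ orthogonal to $\tilde k$. The second term of (22) equals
$$-\frac{\gamma\|\vartheta\|^2}{2j_0^2}\varrho^2\|m\|^2\,\tilde k+O(\|m_\perp\|+\epsilon^2).$$
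Because $\tilde j$ is simple and extreme, one choice of sign makes $n=\pm m^\top(\mathbb J^{-1}-\tilde j^{-1}I_3)m$ comparable to $\|m_\perp\|^2$. The first term of (22) changes neither $n$ nor $\|m\|$. The gradient of $n$ is $O(\|m_\perp\|)$ and orthogonal to $\tilde k$. Thus $n'=O(n+\epsilon^2)$, and Gronwall's inequality gives $m_\perp=O(\epsilon)$. It follows that
$$\|m\|'=-\frac{\gamma\|\vartheta\|^2}{2j_0^2}\varrho^2\|m\|^2+O(\epsilon).$$
The function $j_0\varrho$ solves this equation without the error term. Hence $m=j_0\varrho k+O(\epsilon)$, and for small $\epsilon$ the interval extends to $\theta=\Theta$.

The running cost is therefore
$$A^2\|\sigma\|^2+B^2\|\tau_1\|^2+O(\epsilon^5)=2B^2\|\vartheta\|^2\varrho^4\epsilon^4+O(\epsilon^5)=-\kappa j_0\varrho'\epsilon^4+O(\epsilon^5).$$
Its integral is at most $\kappa j_0\epsilon+O(\epsilon^2)$. At the final time, $\Xi=j_0\epsilon\varrho(\Theta)+O(\epsilon^2)$. Since initially $\|M\|=j_0\epsilon$, Theorem 3 gives
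$$\limsup_{\epsilon\downarrow0}V^*/\|M\|\le\kappa+C\varrho(\Theta),$$
with $C$ independent of $\Theta$. Let $\Theta\to\infty$ and use 1). ∎

*Remark 4:* The parameters $a=4$, $\alpha=0.5$, $Q=4$ and $S=1$ of [1] give $\kappa=2\sqrt{65}\approx16.1$. Two identical bodies spinning in consensus have optimal cost zero. After any change of inertias that satisfies Assumption 1, however small, the cost is at least $\kappa\|M\|$. The optimal cost is thus discontinuous in the inertias. By Theorem 1, such a jump occurs on every strongly connected graph.

## VI. Conclusion

For bodies with no common principal axis, the Laplacian compensator makes the optimal cost of attitude consensus comparable to $\|M\|+\chi^2$ on compact subsets of $\mathcal X$. The value function has a corner at every rest state. Near rest, the optimum is nevertheless attained up to a constant factor by an event-triggered controller that does not know the inertias.

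Three questions remain open. The exact limiting constant is known only in the setting of Theorem 4. The upper bounds are proved for relative attitude errors and not for a fixed MRP chart. Finally, the controller is local and monitors its neighbors continuously, and we do not know whether a global or self-triggered version has the same guarantee.
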